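\documentclass[acmsmall,screen,nonacm]{acmart}
\setcopyright{none}
\usepackage{amsmath,mathtools}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Int}{\mathbb{Z}}
\newcommand{\catx}{\mathbb{X}}
\newcommand{\PSmooth}{\mathbf{PSmooth}}
\newcommand{\Poly}{\mathbf{Poly}}
\newcommand{\Quant}{\mathbf{Quant}}
\newcommand{\Wrap}{\mathbf{Wrap}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\RD}{\mathsf{R}}
\newcommand{\Rcl}{\mathsf{R}^{\mathrm{cl}}}
\newcommand{\Rst}{\mathsf{R}^{\mathrm{st}}}
\newcommand{\Jac}{\mathsf{J}}
\newcommand{\Dcl}{\mathsf{D}}
\newcommand{\rnd}{\operatorname{rnd}}
\newcommand{\saw}{\operatorname{saw}}
\newcommand{\wrp}{\operatorname{wrap}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\idm}{\mathrm{id}}
\newcommand{\pto}{\rightharpoonup}
\newcommand{\seq}{\mathbin{;}}
\newcommand{\acomp}{\mathbin{>\!\!>\!\!>}}
\newcommand{\fwd}{\mathrm{f}}
\newcommand{\bwd}{\mathrm{b}}
\newcommand{\ax}[1]{[\textbf{RD.#1}]}

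\begin{document}

\title[Polynomials with Rounding Have Exactly Two Reverse Derivatives]{Polynomials with Rounding Have Exactly Two Reverse Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{The Straight-Through Estimator with and without Reverse Handlers}

\begin{abstract}
We study when the straight-through estimator (STE) can be the reverse derivative of a reverse differential restriction category (RDRC) whose morphisms are partial functions.
Sanada, Hoshino, Hirai and Katsumata implement the STE by a reverse handler and state that RDRCs alone cannot formalize it.
We show that the partial functions generated by real polynomials and rounding, left undefined at ties, carry exactly two RDRC structures: the classical derivative and the STE.
Hence two such networks that compute the same partial function have the same straight-through gradient.
The same holds after adding all smooth periodic functions, and the proof rests on a Diophantine recurrence theorem.
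Any countable family of smooth primitives can coexist with the STE, keeping its classical derivatives of all orders, after a suitable modification outside an arbitrarily large box.
We also prove matching obstructions: the unmodified ReLU, Swish and max-pooling cannot be added, ties cannot be broken, and no finite degree of smoothness suffices for periodic primitives.
\end{abstract}

\maketitle

\section{Introduction}

Training a quantized neural network requires passing gradients through a rounding function.
The derivative of rounding is zero wherever it exists, so in practice it is replaced by the identity.
This rule is the \emph{straight-through estimator} (STE) \cite{Bengio2013}.
It is usually regarded as an annotation on a program, unrelated to the function that the program computes.

Sanada, Hoshino, Hirai and Katsumata \cite{Sanada2026} build this distinction into a programming language.
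Pure terms denote morphisms of a reverse differential restriction category (RDRC) \cite{Cruttwell2021}, and their gradients are determined by their denotations.
Layers are algebraic operations, and a \emph{reverse handler} may give them any backward behavior.
The STE is their example of what the second mechanism adds: they state that it ``cannot be formalized within RDRCs alone'' \cite[\S1]{Sanada2026}.

In this paper, we examine how far that statement holds.
It is made informally, so we first fix its meaning.
A category of terms can be extended by a new symbol with a chosen derivative \cite{WilsonZanasi2022}, but such a symbol need not satisfy the equations of rounding.
We ask for more.
As in the concrete models of \cite{Sanada2026}, morphisms must be partial functions on real vectors, and rounding must be the actual nearest-integer function $\rnd$, undefined at ties.
We call such an RDRC a \emph{straight-through model} if it contains the polynomial maps and satisfies $\RD[\rnd](x,y)=y$.

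Our main result is that straight-through models exist.
Thus, for networks built from polynomial maps and rounding, the STE is an invariant of the computed partial function.
Apart from the zero rule, no other backward rule for rounding has this property.

Three difficulties arise in constructing the models.

\paragraph{Challenge 1}
The STE has to respect every true equation between networks, and we have no list of these equations to check.
We replace them by a single condition on the restriction structure: no morphism may have a nonempty bounded subset of $\Real$ as its domain.

\paragraph{Challenge 2}
To verify this condition, we must show that a network defined at one input is defined at arbitrarily distant inputs.
With real coefficients and nested periodic gates, this is a problem of simultaneous Diophantine approximation.
We solve it using a power-saving bound for small fractional parts of polynomials \cite{Maynard2021}.

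\paragraph{Challenge 3}
Networks also contain activation functions, and the usual ones violate the condition.
We show that the violation comes entirely from their behavior at infinity.
A Baire category argument removes it without changing them on a prescribed bounded set.

Our results are as follows; see also Table~\ref{tab:summary}.
\begin{enumerate}
\item We characterize straight-through models among the categories generated by polynomial maps, rounding and locally bounded primitives (Theorem~\ref{thm:criterion}).
\item We construct such models from rounding and from all smooth periodic functions (Theorem~\ref{thm:model}). Each of these two categories has exactly two reverse derivatives (Theorem~\ref{thm:two}).
\item We show that any countable smooth signature, modified outside a prescribed box, lives in a straight-through model with its classical derivatives (Theorem~\ref{thm:generic} and Corollary~\ref{cor:signature}). On a box, a pure smooth handler clause can be replaced by a morphism of one fixed model exactly when it is linear in the gradient (Proposition~\ref{prop:box}).
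\item We prove that no straight-through model contains an unmodified standard activation function, whatever derivative is assigned to it (Theorem~\ref{thm:activation}). This is a precise sense in which the statement of Sanada et al.\ is correct.
\end{enumerate}

\begin{table}[t]
\caption{Which primitives can be added to polynomial maps and $\rnd$ in a straight-through model.}
\label{tab:summary}
\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
Added primitives & Is there a model? & Reference\\
\midrule
None & Yes & Theorem~\ref{thm:model}\\
All smooth periodic functions & Yes; their derivative is zero & Theorem~\ref{thm:model}\\
Countably many generic smooth functions & Yes; their derivative is classical & Theorem~\ref{thm:generic}\\
Swish and max-pooling, suitably modified outside a box & Yes; their derivative is classical & Corollary~\ref{cor:signature}\\
Swish, ReLU, $\tanh$ or max-pooling, unmodified & No & Theorem~\ref{thm:activation}\\
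Rounding with a tie-breaking rule & No & Proposition~\ref{prop:ties}\\
A suitable periodic $C^k$ function, for any finite $k$ & No & Proposition~\ref{prop:Ck}\\
\bottomrule
\end{tabular}
\end{table}

\section{Overview}

We first explain why the STE can depend only on a function, and what can go wrong.
Write $\saw(x)=x-\rnd(x)$ for the rounding error.

\subsection{Equations between Quantized Networks}

Rounding satisfies many equations. For example, wherever the left-hand sides are defined,
\begin{gather*}
\rnd(2x)=\rnd(x-\tfrac14)+\rnd(x+\tfrac14),\qquad
\rnd(\saw(x)\saw(y))=0,\\
\rnd(\rnd(x)\rnd(y))=\rnd(x)\rnd(y).
\end{gather*}
The STE respects all three. It turns the first into $2=1+1$.
It respects the second because it gives $\saw$ the derivative $1-1=0$.

Indeed, the STE at an input $x$ can be computed as follows.
Write each $\rnd(u)$ as $u-\saw(u)$, \emph{freeze} each rounding error at the value it takes on input $x$, and differentiate the resulting polynomial.
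For a network $t$, we call this polynomial $t_x$.
The question is whether $t_x$ can be recovered from the values of $t$.

\subsection{Short Steps vs Long Steps}

Values near $x$ do not suffice, since $\rnd$ is locally constant. Distant values do.
Suppose that $x$ and all constants of $t$ are rational.
Every gate of the frozen network then computes a polynomial $P$ with rational coefficients.
Choose a positive integer $N$ such that all the polynomials $z\mapsto P(x+Nz)-P(x)$ have integer coefficients.
By induction over the gates, moving from $x$ to $x+Nz$ with $z\in\Int^n$ changes no rounding error. Hence
\[
t(x+Nz)=t_x(x+Nz)\qquad(z\in\Int^n),
\]
and $t_x$ is recovered by interpolation.
If $x$ and the constants are dyadic rationals, $N$ can be a power of two.
In that case the STE is the derivative of $t$ for the $2$-adic absolute value.

With real constants the rounding errors need not repeat exactly, and a small discrepancy can be amplified by later multiplications.
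Section~\ref{sec:recurrence} supplies the approximate repetition that we need.

\subsection{Bounded Functions}

The equation $\rnd(\frac12\tanh x)=0$ holds for all $x$, but the STE with the classical derivative of $\tanh$ gives the left-hand side the derivative $\frac12$ at $0$.
In general, a straight-through model must give every bounded function the derivative zero.
On the other hand, an RDRC gives every partial identity the derivative one.
So a straight-through model cannot contain the identity restricted to a nonempty bounded set.
For locally bounded generators, this turns out to be the only obstruction.

\section{Categorical Preliminaries}\label{sec:prelim}

We write $f\seq g$ for composition in diagrammatic order.
The pairing $\langle f,g\rangle$ and the sum $f+g$ of partial functions are defined on $\dom f\cap\dom g$.
A partial function is \emph{smooth} if its domain is open and it is $C^\infty$ there; $\Dcl f$ denotes its usual Jacobian matrix.
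The functions $\rnd$ and $\saw$ have domain $\Real\setminus(\frac12+\Int)$ and are smooth.
Proofs are given in the appendix.

\subsection{Reverse Derivatives on Categories of Functions}

\begin{definition}[function categories]
A \emph{function category} is a set $\catx$ of partial Borel functions $\Real^n\pto\Real^m$ ($n,m\ge0$) that contains all polynomial maps and is closed under composition and pairing.
We write $\Poly[G]$ for the least function category containing a set $G$.
\end{definition}

A function category is a Cartesian left additive restriction category.
Its restriction $\overline f=\langle\idm,f\rangle\seq\pi_1$ is the partial identity on $\dom f$.
A \emph{reverse derivative} on $\catx$ is an operator $\RD\colon\catx(X,Y)\to\catx(X\times Y,X)$ satisfying the axioms \ax1--\ax9 of \cite[Definition~3.1]{Cruttwell2021}, that is, making $\catx$ an RDRC.
The function category $\PSmooth$ of all smooth partial functions has the \emph{classical} reverse derivative $\Rcl[f](x,y)=\Dcl f(x)^\top y$ \cite[\S3]{Cruttwell2021}.

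Any reverse derivative on a function category obeys the familiar matrix calculus.

\begin{lemma}\label{lem:jacobian}
Let $\RD$ be a reverse derivative on a function category.
For each morphism $f$ and each $x\in\dom f$, there is a matrix $\Jac f(x)$ with $\RD[f](x,y)=\Jac f(x)^\top y$ for all $y$.
Wherever the left-hand sides are defined,
\[
\Jac(f\seq g)(x)=\Jac g(f(x))\,\Jac f(x),\qquad
\Jac\langle f,g\rangle(x)=\begin{pmatrix}\Jac f(x)\\ \Jac g(x)\end{pmatrix},\qquad
\Jac\overline f(x)=I.
\]
Moreover, $\Jac p=\Dcl p$ for every polynomial map $p$.
In particular, a reverse derivative on $\Poly[G]$ is determined by its values on $G$.
\end{lemma}

\begin{definition}[straight-through models]
A \emph{straight-through model} is a function category containing $\rnd$, together with a reverse derivative such that $\RD[\rnd](x,y)=y$ for all $x\in\dom\rnd$ and $y\in\Real$.
\end{definition}

\subsection{Reverse Handlers with Pure Clauses}

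We need only a small part of the language of \cite{Sanada2026}.
A \emph{pure clause} for an operation $\mathsf{Op}$ is a pair of a partial function $f\colon\Real^n\pto\Real^m$ and a function $b\colon\dom f\times\Real^m\to\Real^n$.
It stands for the handler clause
\[
\bigl(x\mapsto\lfloor\langle f(x),x\rangle\rfloor \;\big|\; y,z\mapsto\lfloor b(z,y)\rfloor\bigr).
\]
Up to unused auxiliary data, the STE handler of \cite[\S4]{Sanada2026} is the clause with $f=\rnd$ in each coordinate and $b(x,y)=y$.

\begin{definition}[networks]
A \emph{network} is an arrow term built from smooth pure maps $\mathrm{arr}(p)$ and operations by $\acomp$ and $\mathrm{first}$.
Given a pure clause for each operation, the \emph{forward map} $a^\fwd$ and \emph{backward map} $a^\bwd$ of a network $a$ are as follows.
For $\mathrm{arr}(p)$ they are $p$ and $\Rcl[p]$, for an operation they are given by its clause, and
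\begin{align*}
(a\acomp c)^\fwd&=a^\fwd\seq c^\fwd, &
(a\acomp c)^\bwd(x,y)&=a^\bwd\bigl(x,c^\bwd(a^\fwd(x),y)\bigr),\\
\mathrm{first}(a)^\fwd&=a^\fwd\times\idm, &
\mathrm{first}(a)^\bwd((x,z),(y,w))&=(a^\bwd(x,y),w).
\end{align*}
\end{definition}

These are the composition rules of lenses \cite{Cruttwell2022}.
For smooth clauses, they are also the defining equations of the reverse algebra of \cite[\S7.2]{Sanada2026}, specialized to pure continuations.
Thus handling $a$ with a pure return clause $p$ yields the function $x\mapsto a^\bwd(x,p(a^\fwd(x)))$.

\section{A Construction of Straight-Through Models}\label{sec:construction}

\subsection{Freezing}

Let $G$ be a set of real-valued partial Borel functions.
A \emph{circuit} over $G$ is a finite list of gates, some of which are marked as outputs.
A gate is an input, a real constant, the sum or product of two earlier gates, or a member of $G$ applied to earlier gates.
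A circuit is defined at a point when all its gates are.
The morphisms of $\Poly[G]$ are exactly the partial functions computed by circuits over $G$.

\begin{definition}[frozen circuits]
Let $G=S\cup C$, where $S$ consists of smooth functions and is closed under partial derivatives.
We label each $G$-gate of a circuit as an $S$-gate or a $C$-gate.
For a circuit $t$ and $x\in\dom t$, the \emph{frozen circuit} $t_x$ is obtained by replacing each $C$-gate with the constant it produces on input $x$.
The \emph{frozen Jacobian} of $t$ at $x$ is $\Dcl t_x(x)$.
\end{definition}

The frozen circuit computes a smooth partial function, and $t_x(x)=t(x)$.
The next lemma reduces all nine axioms to one property of circuits in a single variable.

\begin{lemma}\label{lem:freeze}
Suppose that the following holds.
\begin{quote}
$(\star)$ If a circuit with one input and one output is defined at $0$ and takes no value other than $0$, then its frozen Jacobian at $0$ is $0$.
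\end{quote}
Then $\RD[t](x,y)=\Dcl t_x(x)^\top y$ depends only on the partial function computed by $t$, and defines a reverse derivative on $\Poly[S\cup C]$.
\end{lemma}

\subsection{Range Checks}

\begin{definition}[tests and range checks]
A \emph{test} of a function category $\catx$ is the domain of a morphism.
A \emph{range check} is a nonempty bounded test contained in $\Real$.
A real-valued morphism $\varphi$ is \emph{locally bounded in $\catx$} if each point of its domain lies in a test $T\subseteq\dom\varphi$ on which $\varphi$ is bounded.
\end{definition}

Tests are closed under finite intersections and under preimages by morphisms.
Rounding lets us compare a \emph{bounded} quantity with a threshold.

\begin{lemma}\label{lem:threshold}
Let $\catx$ be a function category containing $\rnd$, let $g$ be a bounded real-valued morphism, and let $a\in\Real$.
Then $\{g<a\}$ and $\{g>a\}$ are tests.
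\end{lemma}

\begin{theorem}[Range checks]\label{thm:criterion}
The following hold.
\begin{enumerate}
\item In a straight-through model, $\Jac\varphi=0$ for every locally bounded morphism $\varphi$, and there is no range check.
\item Let $\catx=\Poly[C]$, where $\saw\in C$ and every member of $C$ is locally bounded in $\catx$.
If $\catx$ has no range check, then exactly one reverse derivative makes $\catx$ a straight-through model.
It is obtained by freezing all $C$-gates.
\end{enumerate}
\end{theorem}

\subsection{Recurrence}\label{sec:recurrence}

Let $\Per$ be the set of smooth partial functions $\varphi\colon\Real^k\pto\Real$ ($k\ge1$) whose domains and values are invariant under translation by $\Int^k$.
It contains $\saw$. We consider the function categories
\[
\Quant=\Poly[\{\rnd\}]=\Poly[\{\saw\}]
\quad\subseteq\quad
\Wrap=\Poly[\Per]
\quad\subseteq\quad\PSmooth.
\]
We use one result from number theory.
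Let $\|a\|$ denote the distance from $a$ to the nearest integer.

\begin{lemma}[{a consequence of \cite[Corollary~1.2]{Maynard2021}}]\label{lem:small}
For all $K,r\ge1$ there are $\eta>0$ and $H_0$ with the following property.
For any real $H\ge H_0$ and any real polynomials $f_1,\dots,f_r$ of degree at most $K$ with $f_i(0)=0$, some integer $1\le h\le H$ satisfies $\|f_i(h)\|\le H^{-\eta}$ for all $i$.
\end{lemma}

\begin{theorem}[Recurrence]\label{thm:recurrence}
If a circuit over $\Per$ with one input is defined at $0$, then it is defined at infinitely many positive integers.
\end{theorem}

Intuitively, we process the gates in order and maintain a long arithmetic progression on which every gate is very close to a polynomial.
At a periodic gate, Lemma~\ref{lem:small} gives a subprogression on which the arguments are nearly constant modulo $1$.
Taylor's theorem then turns the gate into a polynomial again.
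The power saving in the lemma lets us beat any later polynomial amplification by taking enough Taylor terms.

\begin{theorem}[Existence]\label{thm:model}
For every set $C$ with $\saw\in C\subseteq\Per$, the category $\Poly[C]$ has a unique reverse derivative $\Rst$ that makes it a straight-through model.
In particular, $\Quant$ and $\Wrap$ are straight-through models.
\end{theorem}

\section{Extensionality and Uniqueness}\label{sec:unique}

Consider networks whose pure maps are polynomial and whose only operation has the clause $(\rnd,b)$.
We call $b$ \emph{extensional} if $a^\fwd=c^\fwd$ implies $a^\bwd=c^\bwd$ for all such networks $a$ and $c$.
Here equality of partial functions includes equality of domains.
Extensionality says that a rewrite which preserves inference also preserves training.
We assume neither linearity nor regularity of $b$.

\begin{theorem}[Extensionality]\label{thm:extensional}
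A function $b\colon\dom\rnd\times\Real\to\Real$ is extensional if and only if $b(x,y)=0$ for all $x,y$, or $b(x,y)=y$ for all $x,y$.
\end{theorem}

For example, scaling the STE by $\frac12$, clipping the gradient, or using the derivative of a soft staircase all make training depend on how a function is written.

\begin{theorem}[Two derivatives]\label{thm:two}
Each of $\Quant$ and $\Wrap$ has exactly two reverse derivatives, namely $\Rcl$ and $\Rst$.
\end{theorem}

\section{Models for Signatures of Neural Networks}\label{sec:signatures}

\subsection{Handler Clauses on a Box}

For $M>0$, define $\wrp_M\colon\Real^n\pto\Real^n$ by applying $x\mapsto 2M\saw(x/2M)$ in each coordinate.
This map is the identity on the box $(-M,M)^n$, and $\Rst[\wrp_M]=0$.
On the box it therefore behaves as a stop-gradient operation.
This lets the single category $\Wrap$ express other custom gradients.

\begin{proposition}\label{prop:box}
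Let $(f,b)$ be a pure clause with $f$ and $b$ smooth, and let $M>0$. The following are equivalent.
\begin{enumerate}
\item For each $x\in\dom f\cap(-M,M)^n$, there is a matrix $B(x)$ with $b(x,y)=B(x)^\top y$.
\item Some $\tilde f\in\Wrap$ has the same domain and values as $f$ within $(-M,M)^n$, and satisfies $\Rst[\tilde f](x,y)=b(x,y)$ for all $x\in\dom f\cap(-M,M)^n$ and all $y$.
\end{enumerate}
When they hold, one can take
\begin{equation}\label{eq:wrap}
\tilde f(x)=f(\wrp_M x)+B(\wrp_M x)\,(x-\wrp_M x).
\end{equation}
\end{proposition}

Suppose that all clauses of a network are smooth and linear in the gradient.
Replace each operation and each pure map by its version \eqref{eq:wrap}.
By the chain rule, the resulting morphism and its reverse derivative reproduce the forward and backward maps on every run whose forward pass stays in the box.

\subsection{Generic Primitives}

Formula \eqref{eq:wrap} controls only the first derivative, and only on the box.
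A reverse derivative closed signature in the sense of \cite{Sanada2026} also has symbols $\mathsf{rd}[\mathsf f]$, $\mathsf{rd}[\mathsf{rd}[\mathsf f]]$, and so on.
We now give all of them their classical meaning everywhere.

Let $(\sigma_i)_i$ be a countable family of smooth functions $\sigma_i\colon U_i\to\Real$ on open sets $U_i\subseteq\Real^{k_i}$.
Let $K_i$ be a compact set, possibly empty, containing $\Real^{k_i}\setminus U_i$. Put
\[
E=\prod_i\{\tau_i\in C^\infty(U_i)\mid \tau_i=\sigma_i\text{ on }U_i\cap K_i\}.
\]
We give $C^\infty(U_i)$ the topology of uniform convergence of each derivative on compact sets.
Then $E$ is a nonempty Polish space, so its comeagre subsets are dense.
For $\tau\in E$, let $S_\tau$ be the set of all partial derivatives $\partial^\alpha\tau_i$, including $\tau_i$ itself.

\begin{theorem}[Generic primitives]\label{thm:generic}
For a comeagre set of $\tau\in E$, the category $\Poly[S_\tau\cup\{\saw\}]$ is a straight-through model whose reverse derivative agrees with $\Rcl$ on $\Poly[S_\tau]$.
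\end{theorem}

With $U_i=\Real$ and $K_i=\emptyset$, the theorem says that a generic smooth activation function is compatible with the STE.
With $K_i$ a box, it gives the following.

\begin{corollary}\label{cor:signature}
Let $(f_i)_i$ be a countable family of morphisms of $\PSmooth$, and let $M>0$.
There is a straight-through model $\catx\subseteq\PSmooth$ with morphisms $\tilde f_i$ such that:
\begin{enumerate}
\item $\tilde f_i$ and $f_i$ have the same domain and values within the box $(-M,M)^{k_i}$, where $\Real^{k_i}$ is their source;
\item $\tilde f_i$ is total if $f_i$ is total;
\item all iterated reverse derivatives of $\tilde f_i$ are the classical ones.
\end{enumerate}
\end{corollary}

\begin{example}[quantization-aware training without a clause for rounding]
The multilayer perceptrons, residual networks and convolutional networks of \cite[\S4]{Sanada2026} use polynomial maps, Swish and max-pooling.
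Apply Corollary~\ref{cor:signature} to Swish and max-pooling, with $M$ as large as desired.
The resulting RDRC interprets their function symbols together with a \emph{pure} symbol $\mathsf{round}$, for which $\mathsf{rd}[\mathsf{round}]$ is the STE.
Rounding has its usual meaning everywhere, and Swish and max-pooling have their usual meaning on the box.
\end{example}

\section{Obstructions}\label{sec:obstructions}

We show that three restrictions in the preceding results are necessary.
The first is the modification outside a box.
The next theorem makes no assumption about the reverse derivative assigned to $\sigma$.

\begin{theorem}[Activation functions]\label{thm:activation}
Let $\sigma\colon\Real\pto\Real$ be continuous, have cofinite domain, and be bounded on bounded sets.
Suppose that, for some $k\ge1$, it is $C^k$ for large $|x|$ and $\sigma^{(k)}(x)\to0$ as $|x|\to\infty$.
If $\sigma$ belongs to a straight-through model, then $\sigma$ agrees with a polynomial on its domain.
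\end{theorem}

\begin{example}
The case $k=1$ excludes the sigmoid, $\tanh$, the sign function, and quantizers with finitely many steps.
The case $k=2$ excludes ReLU, Swish, GELU and softplus.
Max-pooling with a window of size at least two is also excluded, since fixing all arguments but one gives a translate of ReLU on a cofinite set.
With any of these primitives unmodified, the STE handler of \cite{Sanada2026} cannot be replaced by the reverse derivative of a function category.
\end{example}

The second restriction is that rounding is undefined at ties.
So the passage from total maps to restriction categories is essential.

\begin{proposition}\label{prop:ties}
Let $r\colon\Real\to\Real$ be a total function that sends each number to a nearest integer.
No function category containing $r$ has a reverse derivative.
\end{proposition}

The third is the infinite smoothness of the members of $\Per$.
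It may look superfluous, because $\Rst$ discards their derivatives, but it cannot be weakened to $C^k$.

\begin{proposition}\label{prop:Ck}
For each $k\ge0$, there is a total $1$-periodic $C^k$ function that belongs to no straight-through model.
\end{proposition}

\section{Related Work}

Cartesian reverse differential categories \cite{Cockett2020} axiomatize reverse-mode differentiation.
RDRCs \cite{Cruttwell2021} add partiality in order to model the language of Abadi and Plotkin \cite{AbadiPlotkin2020}.
Sanada et al.\ \cite{Sanada2026} add reverse handlers to a fragment of that language without conditionals.
The omission matters here: order comparisons give range checks, so Theorem~\ref{thm:criterion} rules them out of straight-through models.

The closest earlier construction is due to Wilson and Zanasi \cite{WilsonZanasi2022}.
They show that a presented reverse derivative category can be extended by a generator with a chosen derivative, provided that this choice respects the imposed equations and the axioms.
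They use this to add a comparison gate whose derivative is modelled on the STE.
Cofree differential categories \cite{CockettSeely2011} also allow nonstandard derivatives, by storing them as part of a morphism.
In both approaches, distinct morphisms can compute the same function.
In our models they cannot, so the derivative must respect every true equation.

It is well known that automatic differentiation of nonsmooth programs depends on the program text.
Lee et al.\ \cite{Lee2020} and Bolte and Pauwels \cite{BoltePauwels2020} describe this dependence for derivatives that are classical almost everywhere.
The STE for $\rnd$ differs from the classical derivative at every point of its domain.
It has been justified through expected losses \cite{Yin2019}, dithering \cite{AgustssonTheis2020} and stochastic derivatives \cite{Arya2022}.
Our characterization involves no averaging.
Computing the STE by freezing the rounding error is the standard stop-gradient implementation; our contribution is that the result is independent of the circuit.

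Functions built from polynomials and integer parts are known as generalized polynomials.
Bergelson and Leibman \cite{BergelsonLeibman2007} represent the bounded ones on nilmanifolds and derive strong recurrence properties, and we claim no novelty for recurrence in that case.
Oscillating sequences such as $P(n)\cos n\alpha$ have been studied modulo one, for example by Berend and Kolesnik \cite{BerendKolesnik2011}.
We prove Theorem~\ref{thm:recurrence} directly because we need arbitrary nestings of partial smooth periodic functions.
Passing to progressions on which polynomial phases are nearly constant is a standard device; see \cite{Gowers2001}.
The $2$-adic differentiation of machine arithmetic is developed in \cite{AnashinKhrennikov2009}.
The idea behind Theorem~\ref{thm:generic}, that a function inherits the absence of identities from very good approximants, is in the spirit of the theory of Liouville functions \cite{Koiran2003}.

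\section{Conclusion and Future Work}

We constructed RDRCs of partial functions in which the STE is the reverse derivative of rounding (Theorem~\ref{thm:model}).
On polynomials with rounding, it is the only alternative to the classical derivative (Theorem~\ref{thm:two}).
Standard activation functions are incompatible with it (Theorem~\ref{thm:activation}), but become compatible after a change outside any prescribed box (Corollary~\ref{cor:signature}).

Two questions remain open.
The modified primitives of Corollary~\ref{cor:signature} come from a Baire category argument, and we do not know a closed formula for a nonpolynomial total activation function that keeps its classical derivative in a straight-through model.
We also do not know an exact criterion like Theorem~\ref{thm:criterion} for generators that are not locally bounded.

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

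\begin{proof}[Proof of Lemma~\ref{lem:jacobian}]
By \ax8, the domain of $\RD[f]$ is $\dom f\times\Real^m$.
By \ax2, the map $y\mapsto\RD[f](x,y)$ is additive.
It is Borel, hence linear, and this defines $\Jac f(x)$.
The three displayed equations are \ax5, \ax4 and \ax9.
By \ax1 and \ax3, $\Jac$ preserves sums and is classical on projections.
A constant map factors through $\Real^0$, so its matrix is zero.

It remains to treat multiplication.
Let $\mu_a(x)=ax$.
Applying $\Jac$ to the equation $\mu_a(x+x')=\mu_a(x)+\mu_a(x')$ gives $\Jac\mu_a(x+x')=\Jac\mu_a(x)$.
Hence $\Jac\mu_a$ is a constant $s(a)$.
The equations $\mu_{a+c}=\mu_a+\mu_c$, $\mu_{ac}=\mu_a\seq\mu_c$ and $\mu_1=\idm$ show that $s$ is a unital ring endomorphism of $\Real$.
Therefore $s(a)=a$.
Precomposing multiplication with $x\mapsto(x,c)$ and with $x\mapsto(a,x)$ shows that its matrix at $(a,c)$ is $(c,a)$.
\end{proof}

\section{Proofs for Section~\ref{sec:construction}}

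\begin{proof}[Proof of Lemma~\ref{lem:freeze}]
\textbf{Independence of the circuit.}
Suppose that $t$ and $t'$ compute the same partial function, and let $x$ be in its domain.
Apply $(\star)$ to the circuit that computes the $j$-th component of $t(x+se_i)-t'(x+se_i)$ from the input $s$.
It shows that the $(j,i)$ entries of the two frozen Jacobians at $x$ agree.

\textbf{Closure.}
Let $t$ have $m$ outputs.
Keep all gates of $t$ and append the usual reverse accumulation, treating $C$-gates as constants.
The appended gates are new inputs, constants, sums, products, and partial derivatives of $S$-gates at their original arguments.
We obtain a circuit $\RD t$ with domain $\dom t\times\Real^m$ and no new $C$-gates.
Its frozen circuit $(\RD t)_{(x,y)}$ is the reverse accumulation of $t_x$, so it computes $\Rcl[t_x]$.
In particular, $\RD t$ computes $\RD[t]$.

\textbf{Axioms.}
Freezing commutes with all operations in which the axioms are written.
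As partial functions,
\begin{gather*}
(t\seq u)_x=t_x\seq u_{t(x)},\qquad
\langle t,u\rangle_x=\langle t_x,u_x\rangle,\qquad
(t+u)_x=t_x+u_x,\\
(\overline t)_x=\overline{t_x},\qquad
(\RD t)_{(x,y)}=\Rcl[t_x],
\end{gather*}
and freezing does not change polynomial circuits.

Choose circuits for the morphism variables of an axiom, and evaluate both sides at a point.
All occurrences of a given variable, on either side, are evaluated at the same argument:
\begin{itemize}
\item In \ax2, which concerns $\langle a,b+c\rangle\seq\RD[f]$ and $\langle a,0\rangle\seq\RD[f]$, the maps $a,b,c$ are evaluated at the given point $z$, and $f$ at $a(z)$.
\item In \ax5, which concerns $\RD[f\seq g]$, the map $f$ is evaluated at the first component $x$ of the point, and $g$ at $f(x)$.
\item In all other axioms, each variable is evaluated at the leftmost component of the point. The exchange map in \ax7 fixes this component.
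\end{itemize}
Each side is defined exactly when these evaluations are, so the two sides have the same domain.
Freezing both sides at a point of this domain gives the two sides of the same axiom in $\PSmooth$, instantiated with the frozen circuits.
These are equal.
Freezing does not change the value at that point, so the axiom holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Choose $\lambda>0$ with $\lambda|g-a|<1$ on $\dom g$, and put $u=\frac12+\lambda(g-a)$.
Then $\rnd(u)$ is $0$ where $g<a$, undefined where $g=a$, and $1$ where $g>a$.
Hence $\rnd(\frac12\rnd(u))$ has domain $\{g<a\}$.
For the other set, replace $g$ and $a$ by $-g$ and $-a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
(1) Let $\varphi$ be bounded on a test $T\subseteq\dom\varphi$, and let $e$ be the partial identity on $T$.
For small $\lambda>0$ we have $e\seq(\lambda\varphi)\seq\rnd=e\seq0$.
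Since $\Jac\rnd=1$ and $\Jac e=I$, Lemma~\ref{lem:jacobian} gives $\lambda\,\Jac\varphi(x)=0$ for $x\in T$.
If $T$ were a range check, then $e$ itself would be bounded.
We would get $\Jac e=0$ on the nonempty set $T$, contradicting $\Jac e=1$.

(2) We verify $(\star)$ with $S=\emptyset$.
Let $t$ be a circuit with one input and one output that vanishes on its domain.
Its output is a polynomial in the input and the values of the $C$-gates.
Collecting powers of the input, we obtain
\[
t(s)=\sum_j a_j(s)s^j,\qquad t_s(z)=\sum_j a_j(s)z^j\qquad(s\in\dom t,\ z\in\Real),
\]
where each $a_j$ is a polynomial in the values of the $C$-gates.
We regard $a_j$ as a morphism with domain $\dom t$.
It suffices to show that all $a_j$ vanish.

Suppose not.
Let $d$ be the largest index for which $a_d$ does not vanish identically, and choose $s_0$ with $a_d(s_0)\ne0$.
Since $t(s_0)=0$, we have $d\ge1$.
By local boundedness and the closure properties of tests, there is a test $T$ with $s_0\in T\subseteq\dom t$ on which every $C$-gate is bounded.
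Thus $|a_j|\le B$ on $T$ for some $B$ and all $j$.
By Lemma~\ref{lem:threshold}, we can shrink $T$, keeping $s_0$, so that $|a_d|>\varepsilon$ on $T$, where $\varepsilon=|a_d(s_0)|/2$.
For $s\in T$ with $|s|\ge1$, the equation $t(s)=0$ gives
\[
\varepsilon|s|^d\le dB|s|^{d-1}.
\]
Hence $T$ is a range check, a contradiction.

By Lemma~\ref{lem:freeze}, freezing defines a reverse derivative.
It has $\Jac\saw=0$, and so $\Jac\rnd=1$.
By (1), every straight-through structure on $\catx$ vanishes on $C$.
It is therefore unique by Lemma~\ref{lem:jacobian}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recurrence}]
Let $v_1,\dots,v_r$ be the gates, viewed as partial functions of the input $s$.
Call a gate \emph{periodic} if it applies a member of $\Per$.
Each $v_i$ is a fixed polynomial in $s$ and the periodic gates among $v_1,\dots,v_i$.
Hence there is $D\ge1$, depending only on the circuit, such that the following holds for all large $N$.
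\begin{quote}
(G) If $0\le s\le N^2$, the gates $v_1,\dots,v_i$ are defined at $s$, and each periodic one differs by at most $1$ from its value at $0$, then $|v_i(s)|\le N^D$.
\end{quote}

We prove the following claim by induction on $j=0,\dots,r$.

\medskip\noindent
\emph{Claim.}
For every $A\ge1$, there are $\delta\in(0,1]$ and $K\ge1$ such that, for every sufficiently large integer $N$, there are an integer $q$ with $N\le q\le N^{2-\delta}$ and real polynomials $p_1,\dots,p_j$ of degree at most $K$ with $p_i(0)=v_i(0)$, satisfying the following for all $i\le j$ and all integers $0\le m\le N^\delta$:
\begin{enumerate}
\item[(a)] $v_i(qm)$ is defined and $|v_i(qm)-p_i(m)|\le N^{-A}$;
\item[(b)] if $v_i$ is periodic, then $|v_i(qm)-v_i(0)|\le N^{-\delta}$.
\end{enumerate}
\medskip

The theorem follows by taking $j=r$, $A=1$ and $m=1$, and letting $N$ grow.
In the induction, implied constants and thresholds for $N$ depend only on the circuit and $A$.

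\textbf{Base case}: $j=0$. Take $\delta=K=1$ and $q=N$.

\textbf{Induction step.}
Given $A$, apply the claim for $j-1$ with $A+D+1$ in place of $A$.
This yields $\delta$ and $K$, and for each large $N$ it yields $q$ and $p_1,\dots,p_{j-1}$.
Since $qm\le N^2$, condition (b) lets us apply (G) to the first $j-1$ gates at $s=qm$.

\textbf{Case} $v_j$ is the input or a constant.
Take $p_j(m)=qm$ or that constant, respectively.

\textbf{Case} $v_j$ is a sum or a product.
Let $p_j$ be the sum or product of the corresponding polynomials, and double $K$.
By (G), the error is at most $(2N^D+1)N^{-A-D-1}\le N^{-A}$.

\textbf{Case} $v_j=\varphi(u)$, where $\varphi\in\Per$ and $u=(u_1,\dots,u_k)$ is a tuple of earlier gates.
Write the polynomial approximating $u_l$ as
\[
u_l(0)+\sum_{e=1}^K a_{l,e}m^e.
\]
Apply Lemma~\ref{lem:small} to the $kK$ monomials $a_{l,e}X^e$, with $H=N^{\delta/2}$.
Its constants do not depend on the coefficients.
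Thus there is $\gamma>0$, depending only on $\delta$, $K$ and $k$, such that for large $N$ we obtain an integer $1\le h\le N^{\delta/2}$ and reals $c_{l,e}$ with
\[
c_{l,e}\equiv a_{l,e}h^e\pmod 1,\qquad |c_{l,e}|\le N^{-\gamma}.
\]
Put
\[
q'=qh,\qquad
\delta'=\min\Bigl\{\frac\delta2,\frac\gamma{3K}\Bigr\},\qquad
w_l(m)=\sum_{e=1}^K c_{l,e}m^e.
\]
We have $N\le q'\le N^{2-\delta/2}\le N^{2-\delta'}$.
Let $0\le m\le N^{\delta'}$ be an integer.
Then $hm\le N^\delta$, so the earlier gates satisfy (a) and (b) with $q'$, $\delta'$ and the polynomials $p_i(hX)$.
Moreover, for large $N$,
\[
|w_l(m)|\le KN^{-2\gamma/3}\le N^{-\gamma/2},\qquad
u(q'm)\equiv u(0)+w(m)+\varepsilon(m)\pmod{\Int^k},
\]
where each component of $\varepsilon(m)$ has absolute value at most $N^{-A-1}$.

The open set $\dom\varphi$ contains a closed ball around $u(0)$, and this ball does not depend on $N$.
For large $N$ it contains $u(0)+w(m)$ and $u(0)+w(m)+\varepsilon(m)$.
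By periodicity, $v_j(q'm)$ is defined and equals $\varphi(u(0)+w(m)+\varepsilon(m))$.
As $\varphi$ is Lipschitz on the ball,
\[
|v_j(q'm)-v_j(0)|=O(N^{-\gamma/2}+N^{-A-1}).
\]
Since $\delta'\le\gamma/3$ and $\delta'\le1/2$, this gives (b) for large $N$.

Choose an integer $L\ge1$ with $\gamma(L+1)/2\ge A+1$.
Let $T$ be the Taylor polynomial of order $L$ of $z\mapsto\varphi(u(0)+z)$ at $0$.
Then
\[
v_j(q'm)=T(w(m))+O(N^{-\gamma(L+1)/2})+O(N^{-A-1})=T(w(m))+O(N^{-A-1}).
\]
The polynomial $p_j=T\circ w$ has degree at most $LK$, and $p_j(0)=v_j(0)$.
It satisfies (a) for large $N$.
This proves the claim with $\delta'$, $LK$ and $q'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Let $\varphi\in C$ and $a\in\dom\varphi\subseteq\Real^k$.
Choose $0<\varepsilon<\frac12$ with $a+[-\varepsilon,\varepsilon]^k\subseteq\dom\varphi$.
By Lemma~\ref{lem:threshold}, the set
\[
\{x\mid |\saw(x_l-a_l)|<\varepsilon\text{ for all }l\}=a+(-\varepsilon,\varepsilon)^k+\Int^k
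\]
is a test of $\Poly[C]$.
By periodicity, $\varphi$ is defined and bounded on it.
So every member of $C$ is locally bounded in $\Poly[C]$.

If there were a range check, translating it would give a range check containing $0$.
This contradicts Theorem~\ref{thm:recurrence}.
Hence Theorem~\ref{thm:criterion}(2) applies.
\end{proof}

\section{Proofs for Section~\ref{sec:unique}}

\begin{proof}[Proof of Theorem~\ref{thm:extensional}]
Let $\RD$ be a reverse derivative on a function category containing $\rnd$, and let $b=\RD[\rnd]$.
By Lemma~\ref{lem:jacobian} and induction on networks, $a^\bwd=\RD[a^\fwd]$.
Hence $b$ is extensional.
Applying this to $\Rcl$ on $\PSmooth$ and to $\Rst$ on $\Quant$ shows that the two stated rules are extensional.

Conversely, let $b$ be extensional, and write $b_x=b(x,-)$.
The map $x\mapsto(\rnd x,\rnd x)$ can be computed by copying either before or after rounding.
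Comparing the two backward maps gives $b_x(y)+b_x(y')=b_x(y+y')$.
So each $b_x$ is additive.

Suppose that $b_u(y)\ne0$ for some $u$ and $y$.
Fix $x_0\in\dom\rnd$.
Let $c$ be a real number whose absolute value is less than the distance from $u$ to $\frac12+\Int$.
The two networks
\[
x\mapsto\rnd\bigl(u-c\saw(x_0)+c\,(x-\rnd x)\bigr)
\qquad\text{and}\qquad
x\mapsto\rnd(u)+0\cdot\rnd x,
\]
in which $\saw(x_0)$ and $\rnd(u)$ are constants, compute the same constant function on $\dom\rnd$.
At $(x_0,y)$, the backward map of the second is $b_{x_0}(0)=0$.
That of the first is $z-b_{x_0}(z)$, where $z=c\,b_u(y)$.
As $c$ varies, we obtain $b_{x_0}(z)=z$ for all $z$ near $0$.
By additivity, this holds for all $z$.
Since $x_0$ was arbitrary, $b$ is the STE.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The classical derivative of $\saw$ is the constant $1$ on $\dom\saw$, and $\Per$ is closed under partial derivatives.
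Hence both categories are closed under $\Rcl$.
They also carry $\Rst$, which differs from $\Rcl$ on $\rnd$.

Let $\RD$ be any reverse derivative on either category.
As shown in the preceding proof, $\RD[\rnd]$ is extensional.
So $\Jac\rnd$ is identically $1$ or identically $0$.
In the first case, $\RD=\Rst$ by Theorem~\ref{thm:model}.
In the second case $\Jac\saw=1$, which gives $\RD=\Rcl$ on $\Quant$.

It remains to treat the second case for $\Wrap$.
Let $\varphi\in\Per$ and $a\in\dom\varphi$.
By Hadamard's lemma, for some $0<\varepsilon<\frac12$ there are smooth functions $\psi_l$ on $(-\varepsilon,\varepsilon)^k$ with
\[
\varphi(a+z)=\varphi(a)+\sum_l z_l\psi_l(z),\qquad \psi_l(0)=\partial_l\varphi(a).
\]
Extend each $\psi_l$ periodically to $T=(-\varepsilon,\varepsilon)^k+\Int^k$.
Then $\psi_l\in\Per$, and on the test $T$ we have
\[
\varphi(a+z)=\varphi(a)+\sum_l\saw(z_l)\psi_l(z).
\]
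Apply $\Jac$ at $z=0$.
Since $\saw(0)=0$ and $\Jac\saw=1$, we get $\Jac\varphi(a)=\Dcl\varphi(a)$.
Hence $\RD=\Rcl$ by Lemma~\ref{lem:jacobian}.
\end{proof}

\section{Proofs for Section~\ref{sec:signatures}}

\begin{proof}[Proof of Proposition~\ref{prop:box}]
The implication from (2) to (1) follows from Lemma~\ref{lem:jacobian}.

Assume (1). The entries of $B$ are smooth because $b$ is.
After rescaling the input by $2M$, the components of $\wrp_M x$, $f(\wrp_M x)$ and $B(\wrp_M x)$ belong to $\Per$.
They are therefore morphisms of $\Wrap$ on which $\Rst$ vanishes.
Thus \eqref{eq:wrap} defines a morphism of $\Wrap$ with $\Jac\tilde f(x)=B(\wrp_M x)$.
On the box we have $\wrp_M x=x$, which gives (2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
We show that $(\star)$ holds for $S=S_\tau$ and $C=\{\saw\}$ for a comeagre set of $\tau$.
Lemma~\ref{lem:freeze} then gives the theorem, because freezing gives $\Jac\rnd=1$ and leaves circuits over $S_\tau$ unchanged.

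\textbf{Reduction to a density statement.}
A \emph{template} is a circuit without constants, with inputs $(\theta,s)\in\Real^r\times\Real$ and one output, whose primitive gates are labelled by $\saw$ or by symbols $(i,\alpha)$.
Interpreting $(i,\alpha)$ as $\partial^\alpha\tau_i$ turns a template $t$ into a circuit $t^\tau$.
There are countably many templates.
Every circuit with one input and one output has the form $t^\tau(\theta,-)$, where $\theta$ lists its constants.
So it suffices to treat one template $t$.

The evaluation maps $(\tau_i,x)\mapsto\partial^\alpha\tau_i(x)$ are jointly continuous.
By induction over the gates, the set of $(\tau,\theta,s)$ at which $t$ is defined is open.
On this set, all gate values and the frozen derivative with respect to $s$ are continuous.
Hence the following subsets of $E\times\Real^r$ are open:
\begin{align*}
\Omega&=\{(\tau,\theta)\mid t^\tau(\theta,-)\text{ is defined at $0$ and has nonzero frozen Jacobian there}\},\\
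Z&=\{(\tau,\theta)\mid t^\tau(\theta,s)\text{ is defined and nonzero for some }s\}.
\end{align*}
We must show that the projection of $\Omega\setminus Z$ to $E$ is meagre.

By second countability, $\Omega$ is a countable union of sets $V\times\Theta$, with $V$ open and $\Theta$ a closed ball.
Fix one of them.
Since $\Theta$ is compact, the set
\[
V'=\{\tau\in V\mid\{\tau\}\times\Theta\subseteq Z\}
\]
is open.
We show that it is dense in $V$.
Then $V\setminus V'$ is nowhere dense, and these countably many sets cover the projection of $\Omega\setminus Z$.

\textbf{A distant modification.}
Let $\tau\in V$, and consider an index $i$ that occurs in $t$.
The arguments of the gates $(i,\alpha)$ of $t^\tau$ at the inputs $(\theta,0)$, for $\theta\in\Theta$, form a compact subset of $U_i$.
Choose a smooth function $\rho_i$ on $\Real^{k_i}$, with compact support in $U_i$, that equals $1$ on an open neighborhood $O_i$ of this subset.

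Let $M$ be so large that $(-M,M)^{k_i}$ contains $K_i$ and the support of $\rho_i$, for each of these finitely many indices.
Define
\begin{align*}
\lambda_i(x)&=\tau_i(\wrp_M x)+\Dcl\tau_i(\wrp_M x)\,(x-\wrp_M x),\\
\tau^M_i(x)&=\tau_i(x)+\sum_{n\in\Int^{k_i}\setminus\{0\}}\rho_i(x-2Mn)\bigl(\lambda_i(x)-\tau_i(x)\bigr).
\end{align*}
The support of $\rho_i(x-2Mn)$ lies in the open cube $2Mn+(-M,M)^{k_i}$.
For $n\ne0$ this cube is disjoint from $[-M,M]^{k_i}$, and is therefore contained in $U_i$.
Both $\lambda_i$ and $\tau_i$ are smooth near this support, so each summand, extended by zero, is smooth.
The sum is locally finite.

For indices that do not occur in $t$, put $\tau^M_i=\tau_i$.
Then $\tau^M_i=\tau_i$ on $U_i\cap[-M,M]^{k_i}$ for all $i$.
Hence $\tau^M\in E$, and $\tau^M\to\tau$ as $M\to\infty$.
In particular, $\tau^M\in V$ for large $M$.

\textbf{The modification lies in $V'$.}
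On the open set $O_i+2M\Int^{k_i}$ we have $\tau_i^M=\lambda_i$.
There $x-\wrp_M x$ is locally constant, so classical differentiation gives
\[
\partial^\alpha\tau_i^M(x)=(\partial^\alpha\tau_i)(\wrp_M x)+\Dcl(\partial^\alpha\tau_i)(\wrp_M x)\,(x-\wrp_M x).
\]
This is \eqref{eq:wrap} for $f=\partial^\alpha\tau_i|_{O_i}$ and $B=\Dcl f$.
By Proposition~\ref{prop:box}, the restriction of $\partial^\alpha\tau^M_i$ to $O_i+2M\Int^{k_i}$ is a morphism of $\Wrap$.
At points of $O_i$, its value is that of $\partial^\alpha\tau_i$, and its matrix for $\Rst$ is $\Dcl(\partial^\alpha\tau_i)$.

Fix $\theta\in\Theta$, and replace each gate $(i,\alpha)$ of $t^{\tau^M}(\theta,-)$ by this restriction.
We obtain a morphism $g$ of $\Wrap$ that is a restriction of $t^{\tau^M}(\theta,-)$.
By induction over the gates, $g$ is defined at $0$ and has the same gate values there as $t^\tau(\theta,-)$.
By the chain rule for $\Rst$, the number $\Jac g(0)$ is the frozen Jacobian of $t^\tau(\theta,-)$ at $0$.
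It is nonzero because $(\tau,\theta)\in\Omega$.

If $g$ took only the value $0$, then $g=\overline g\seq0$, and so $\Jac g(0)=0$.
Hence $g$ takes a nonzero value, and $(\tau^M,\theta)\in Z$.
This holds for every $\theta\in\Theta$, so $\tau^M\in V'$ for all large $M$.
Therefore $V'$ is dense in $V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signature}]
By taking components, we may assume that each $f_i$ is real-valued; a map into $\Real^0$ is represented by the zero function on its domain.
Let $K_i=[-M,M]^{k_i}$.
If $f_i$ is total, let $U_i=\Real^{k_i}$ and $\sigma_i=f_i$.
Otherwise let
\[
U_i=\bigl(\dom f_i\cap(-M,M)^{k_i}\bigr)\cup(\Real^{k_i}\setminus K_i),
\]
and let $\sigma_i$ be $f_i$ on the first part and $0$ on the second.
Take $\tilde f_i=\tau_i$ for any $\tau$ in the comeagre set of Theorem~\ref{thm:generic}.
Properties (1) and (2) hold by construction.
Property (3) holds because $\Poly[S_\tau]$ is closed under $\Rcl$.
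\end{proof}

\section{Proofs for Section~\ref{sec:obstructions}}

\begin{proof}[Proof of Theorem~\ref{thm:activation}]
For $h>0$, consider the finite difference
\[
g_h(x)=\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(x+jh).
\]
It is a morphism with cofinite domain, and it is bounded on bounded sets.
For large $|x|$, the mean value theorem gives $g_h(x)=h^k\sigma^{(k)}(\xi)$ for some $\xi\in[x,x+kh]$.
Hence $g_h$ tends to $0$ at infinity, and it is bounded.

Suppose that $g_h(x_0)\ne0$.
By Lemma~\ref{lem:threshold}, one of the sets $\{\pm g_h>|g_h(x_0)|/2\}$ is then a range check.
This contradicts Theorem~\ref{thm:criterion}(1).
So $g_h$ vanishes on its domain for every $h$.

The function $\sigma$ is locally integrable, and $h^{-k}g_h$ converges, as a distribution, to its $k$-th distributional derivative as $h\to0$.
This derivative is therefore zero, so $\sigma$ agrees almost everywhere with a polynomial.
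By continuity, they agree on $\dom\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Put $e(x)=(x-r(x))^2$.
Then $0\le e\le\frac14$, and $e(x)=\frac14$ exactly when $x\in\frac12+\Int$.
The indicator function of $\frac12+\Int$ is $r(e+\frac14)$ if $r(\frac12)=1$, and is $1-r(\frac34-e)$ if $r(\frac12)=0$.
Hence the indicator function $\chi$ of $\Int$ is a morphism.
So is $g(x)=\chi(x)\chi(\sqrt2x)$, which is the indicator function of $\{0\}$.

We have $x\,g(x)=0$ for all $x$.
Given a reverse derivative, Lemma~\ref{lem:jacobian} at $x=0$ would yield $0=g(0)+0\cdot\Jac g(0)=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:Ck}]
Let $d=k+2$. We construct a $1$-periodic $C^k$ function $\varphi$ such that
\begin{equation}\label{eq:ties}
n^d\varphi(\sqrt2n)\in\tfrac12+\Int\qquad\text{for every integer }n\ne0.
\end{equation}
Then $x\mapsto\rnd\bigl(\rnd(x)^d\,\varphi(\sqrt2\rnd x)\bigr)$ has domain $(-\frac12,\frac12)$.
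This is a range check, so Theorem~\ref{thm:criterion}(1) gives the proposition.

Let $j\ne0$ be an integer, and let $p$ be the integer nearest to $\sqrt2j$.
Since $|2j^2-p^2|\ge1$ and $|\sqrt2j+p|\le4|j|$, we have $\|\sqrt2j\|\ge1/(4|j|)$.
List the nonzero integers as $1,-1,2,-2,\dots$.
If $m$ precedes $n$, then $\|\sqrt2(n-m)\|\ge1/(8|n|)$.

Take a smooth function $\psi$ supported in $(-1,1)$ with $\psi(0)=1$, and put
\[
\psi_n(x)=\sum_{p\in\Int}\psi\bigl(8|n|(x-\sqrt2n-p)\bigr).
\]
This function is smooth and $1$-periodic, and its $C^k$ norm is $O(|n|^k)$.
It equals $1$ at $\sqrt2n$, and it vanishes at $\sqrt2m$ for every $m$ preceding $n$.

Following the list, choose reals $c_n$ with $|c_n|\le|n|^{-d}$ such that
\[
n^d\Bigl(c_n+\sum_{m\text{ precedes }n}c_m\psi_m(\sqrt2n)\Bigr)\in\tfrac12+\Int.
\]
The $C^k$ norm of $c_n\psi_n$ is $O(n^{-2})$, so $\varphi=\sum_n c_n\psi_n$ is $C^k$.
The terms after the $n$-th vanish at $\sqrt2n$, and hence \eqref{eq:ties} holds.
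\end{proof}

\end{document}
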